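# Packing Steiner Networks under an Almost Linear Connectivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let G be an undirected multigraph with an integer requirement r_uv for each pair of vertices. A Steiner network is a subgraph with r_uv edge-disjoint u,v-paths for every pair. Lau conjectured that G has k edge-disjoint Steiner networks if every pair is joined by ck·r_uv edge-disjoint paths, for an absolute constant c. We prove this up to a factor that is subpolynomial in the requirement: for an absolute constant Q, it suffices that each pair with r_uv ≥ 1 is joined by k·r_uv·Q^{1+√(log r_uv)} edge-disjoint paths. Nothing is assumed about the degrees, the size or the structure of G. We also prove the conjecture, with c = Q^t, when the positive requirements take at most t values. The unrestricted conjecture is not settled, and the proof is not algorithmic.

## 1 Introduction

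Let G be an undirected multigraph, and let λ_G(u,v) be the largest number of edge-disjoint u,v-paths in G. Suppose each pair of distinct vertices has a non-negative integer requirement r_uv. A *Steiner network* is a subgraph H with λ_H(u,v) ≥ r_uv for all pairs. The Steiner Network Packing problem asks for as many edge-disjoint Steiner networks as possible. For k of them to exist, it is necessary that λ_G(u,v) ≥ k·r_uv.

With requirements 0 and 1, the task is to pack Steiner forests, which connect each of several disjoint groups of vertices. For one group, Kriesell [8] conjectured that connectivity 2k gives k disjoint trees. Lau [10] proved that 26k is enough. West and Wu [18] lowered this to 6.5k, and DeVos, McDonald and Pivotto [5] to 5k+4. For several groups, Chekuri and Shepherd [4] showed that 2k suffices in Eulerian graphs, and Lau [11] gave a bound linear in k for all graphs. Zeng [19] recently repaired a gap in the thesis version of Lau's argument and obtained 32k. For general requirements, Lau [11] proposed the following.

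**Lau's conjecture:** For some absolute constant c, the condition λ_G(u,v) ≥ ck·r_uv for all u,v guarantees k edge-disjoint Steiner networks.

The forest theorem gives this with c = 32·max r_uv. That argument makes a pair with requirement 1 pay for the largest requirement in the graph. Bounds from random sampling, such as those of Chekuri and Korula [3] for element-disjoint forests, grow with the number of terminals. To our knowledge, no function f was known for which λ_G(u,v) ≥ f(k, r_uv) suffices in all graphs.

A related question is how to remove a spanning tree without losing much connectivity (see [7]). Building on work of Anari and Oveis Gharan [1], a recent manuscript of OpenAI [16] shows that a D-edge-connected graph has a spanning tree using an O(1/D) fraction of every cut. This does not apply directly to Steiner trees. Non-terminal vertices of degree three cannot be split off, and removing a single path through them may break many other paths.

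Our main result shows that an almost linear function f works. All logarithms are to base 2.

**Theorem 1.** *There is an absolute constant Q such that, for every multigraph G, all requirements r_uv and every k ≥ 1, each of the following conditions guarantees k edge-disjoint Steiner networks.*

*(a) λ_G(u,v) ≥ k·r_uv·Q^{1+√(log r_uv)} whenever r_uv ≥ 1.*

*(b) The positive requirements take at most t distinct values, and λ_G(u,v) ≥ Q^t·k·r_uv for all u,v.*

In particular, for every ε > 0, connectivity c_ε·k·r_uv^{1+ε} suffices, where c_ε depends only on ε. Theorem 1 is derived from the following splitting theorem. It lets us remove Ω(D) Steiner forests while keeping a constant fraction of every local connectivity that is at least D.

**Theorem 2.** *There are absolute constants 0 < c ≤ 1 and D_1 such that, for every D ≥ D_1, every multigraph G has edge-disjoint spanning subgraphs G_1 and G_2 with*

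λ_{G_1}(u,v) ≥ cD  *and*  λ_{G_2}(u,v) ≥ c·λ_G(u,v)

*for all pairs with λ_G(u,v) ≥ D.*

**Remark:** Part (a) misses the conjecture by the factor Q^{√(log r_uv)}. Our constants are very large, and one step uses a fixed point theorem, so we claim no efficient algorithm. The results we use from the preprints [16] and [19] are stated in Section 2.2.

## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 collects known results, and Section 2.3 outlines the proof.

### 2.1 Basic definitions

Graphs are finite and may have parallel edges. We write δ_G(X) for the set of edges leaving a vertex set X, and d_G(X) for their number. For a partition 𝒫 of V(G), the set of edges between different parts is E_G(𝒫).

A set T with |T| ≥ 2 is *D-edge-connected* if λ_G(u,v) ≥ D for all distinct u,v ∈ T. Here D need not be an integer. We refer to λ_G(u,w) ≥ min{λ_G(u,v), λ_G(v,w)} as *transitivity*. A graph is *q-packed* if it has q edge-disjoint spanning trees. A one-vertex graph counts as q-packed and q-edge-connected.

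When a set T of *terminals* is given, the other vertices are *Steiner vertices*. A set X is *tight* if d_G(X) = λ_G(u,v) for some terminals u ∈ X and v ∉ X.

Splitting off two edges xy, yz at y replaces them by an edge xz. A *reduction* of G is obtained by deleting edges, deleting Steiner vertices, and splitting off at Steiner vertices. Its edges stand for edge-disjoint trails of G. So edge-disjoint subgraphs of a reduction lift to edge-disjoint subgraphs of G, with no loss of connectivity between terminals.

For an edge or pair e = uv, let b_e = 1_u − 1_v. The Laplacian is L_G = Σ_e b_e b_eᵀ. For a positive definite matrix X, the *resistance* of e is R_X(e) = b_eᵀX⁻¹b_e. The function √R_X satisfies the triangle inequality. Also 1/R_X(uv) = min{yᵀXy : y_u − y_v = 1}, which is concave and continuous in X.

### 2.2 Basic tools

The first two lemmas are standard consequences of [13], [6] and [3].

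**Lemma 1.** *If T is 2-edge-connected in G, then G has a reduction with the same connectivities between terminals in which*

*(i) every Steiner vertex has degree three, and*

*(ii) there is a laminar family of tight sets such that every edge leaves one of its members.*

*Proof.* Take a smallest reduction that preserves the connectivities. It is connected and has no loops or bridges. By Mader's theorem [13], a vertex of degree other than three in such a graph admits a splitting that preserves the connectivities between the other vertices. This gives (i).

By minimality, every edge leaves a tight set. We use the usual uncrossing of tight sets [6]. Say that X and Y cross if X∩Y, X−Y and Y−X are non-empty. If they are tight and cross, then one of the pairs {X∩Y, X∪Y} and {X−Y, Y−X} consists of tight sets (or the whole vertex set), and its cuts cover δ(X) ∪ δ(Y).

Let ℒ be a maximal laminar family of tight sets. Given an edge e, choose a tight X with e ∈ δ(X) that crosses as few members of ℒ as possible. If X crosses Y ∈ ℒ, each of the four sets above crosses fewer members than X, a contradiction. So X ∈ ℒ. ∎

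**Lemma 2.** *If T is 2-edge-connected in G, then G has a family of edge-disjoint connected subgraphs with the following property. Whenever A ⊆ T, u ∈ A and v ∈ T−A, at least λ_G(u,v) of the subgraphs meet both A and T−A.*

*Proof.* After Lemma 1(i), edge-disjoint paths between terminals share no Steiner vertex, that is, they are element-disjoint. By the reduction lemma of Chekuri and Korula [3], any edge between Steiner vertices can be deleted or contracted without changing the element-connectivity of any pair of terminals. Do this until no such edge is left.

Take as one subgraph each remaining Steiner vertex with its edges, and each edge between terminals. Each of λ_G(u,v) element-disjoint u,v-paths passes from A to T−A through a different subgraph. Finally, undo the contractions and splittings. ∎

**Theorem 3.** [11, 19] *If each of several disjoint groups is 32n-edge-connected in G, then G has n edge-disjoint forests, each connecting every group.*

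The next statement is the degree-bounded rounding theorem of [12], applied to the fractional solution that puts η on every edge.

**Theorem 4.** [12] *For 0 < η ≤ 1, every graph G has a spanning subgraph H with λ_H(u,v) ≥ ⌊ηλ_G(u,v)⌋ for all u,v and d_H(v) ≤ 2⌈η·d_G(v)⌉ + 3 for all v.*

**Theorem 5.** [16] *There is an absolute constant κ such that every D-edge-connected graph has a spanning tree containing at most a κ/D fraction of every cut.*

A *hierarchy* of H is a laminar family that contains V(H) and all singletons. For a member A ≠ V(H), let O(A) be the set of edges between A and the rest of its parent. The following form of a theorem of [1] is stated in [16, Section 3], with the slightly better exponent 31/40.

**Theorem 6.** [1, 16] *Let q be an integer larger than some absolute constant. Let H be a loopless graph with a hierarchy whose members all induce q-edge-connected subgraphs. Then there is a positive definite matrix Y such that*

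*(i) 1_Sᵀ Y 1_S ≤ d_H(S) for all ∅ ≠ S ≠ V(H), and*

*(ii) the average of R_Y over O(A) is at most q^{−3/4} for every member A ≠ V(H) with |O(A)| ≥ d_H(A)/q.*

**Lemma 3.** ([15, 17] and [16, Sections 2 and 5])

*(i) A 2q-edge-connected graph is q-packed.*

*(ii) In any graph G, the maximal sets that induce q-packed subgraphs form a partition 𝒫. Adding edges can only coarsen it. If |𝒫| > 1, then |E_G(𝒫)| < q(|𝒫|−1).*

*(iii) Let B be the union of q edge-disjoint spanning trees on n ≥ 2 vertices. There are vectors z_e ∈ ℝ^{n−1}, e ∈ B, with Σ z_e z_eᵀ = I and ‖z_e‖² ≤ 2/q, such that every F ⊆ B with Σ_{e∈F} z_e z_eᵀ ⪰ αI, α > 0, is ⌊αq/2⌋-packed.*

The last tool is a case of Kyng, Luh and Song's refinement of the theorem of Marcus, Spielman and Srivastava [14].

**Theorem 7.** [9] *Let w_e, e ∈ B, be finitely many vectors with ‖w_e‖² ≤ ε, and let M = Σ w_e w_eᵀ. For each 0 < η < 1 there is F ⊆ B with ‖Σ_{e∈F} w_e w_eᵀ − ηM‖ ≤ 4√(ε‖M‖).*

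### 2.3 Overview

Theorem 1 follows by applying Theorem 2 to the requirements in increasing order. To prove Theorem 2, we first reduce it to the case of one group (Sections 3 and 4). As in [4, 11], we contract cores, which are minimal sets with a small boundary. The point is to let paths pass through nested cores without losing a constant factor at each level.

The case of one group is treated in Section 5. The main new step is Lemma 7. It says that, at the price of a factor four in connectivity, every Steiner vertex can be brought within bounded distance of a terminal. This resembles the restricted Steiner trees of Borchers and Du [2], but we must control all connectivities at once, and may not use an edge twice.

To prove it, we decompose the graph along tight cuts, in the spirit of Lau's cut decomposition [10, 11]. We then delete edges in a way that keeps the remaining boundary edges of each tight set joined to a terminal inside it by disjoint paths. As a result, the damage done in different pieces does not add up.

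After this step, the terminals are highly connected by short paths, each of which meets only boundedly many others. We adapt the method of [16] to select a highly connected set of these paths whose whole neighbourhood is thin.

## 3 Structural results

Throughout this section we fix G and D ≥ 4, and put θ = D/2. Let T be the set of vertices u with λ_G(u,v) ≥ D for some v ≠ u.

### 3.1 Cores

Repeat the following while the current graph has an uncontracted vertex of T. Choose an inclusion-minimal vertex set C that contains such a vertex and has d(C) ≤ θ, and contract it to one vertex. Such a set exists, because the whole vertex set has empty boundary. We call the chosen sets *cores*.

A vertex of a core C is either a vertex of G or an earlier core. In the second case we call it a *child* of C. We use the following notation.

- T_C is the set of vertices of T that are themselves vertices of C.
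- Ĉ is the set of vertices of G represented by C.
- E(C) is the set of edges joining different vertices of C. These sets are pairwise disjoint.
- G_C is obtained from the graph in which C was chosen by contracting everything outside C to a vertex ρ. If there is nothing outside, ρ is isolated. We write λ_C for λ_{G_C}.

A cut of size at most θ cannot separate a pair with λ_G(u,v) ≥ D. Hence every such pair lies in a common set T_C, and |T_C| ≥ 2 for every core. By minimality, every proper subset of C that meets T_C has more than θ boundary edges. So, for distinct u,v ∈ T_C,

λ_C(u,v) > θ,  λ_C(u,v) ≥ λ_G(u,v),  λ_C(ρ,u) = d(C).  (1)

**Lemma 4.** *Let U ⊆ δ(C) with |U| ≤ 3θ/5 and |U| ≠ 1. Then G_C contains the following pairwise edge-disjoint subgraphs: for each e ∈ U, a path from ρ to T_C that starts with e; and a subgraph G′ of G_C − ρ with λ_{G′}(u,v) ≥ λ_C(u,v)/5 for all distinct u,v ∈ T_C.*

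*Proof.* If d(C) ≤ 1, then U is empty and we take G′ = G_C − ρ.

Otherwise, apply Lemma 2 to G_C with terminal set T_C ∪ {ρ}. By (1), d(C) of the subgraphs contain both ρ and a vertex of T_C. So each of these contains exactly one edge at ρ. Call a subgraph *used* if it contains an edge of U. Each used subgraph supplies one of the required paths. Let G′ be the union of the other subgraphs, with ρ deleted. They remain connected after this deletion.

Let (A,B) be a partition of T_C that separates u and v, and put λ = λ_C(u,v). Let x be the number of subgraphs that avoid ρ and meet both A and B. Among the subgraphs containing ρ, let y meet both A and B, let y_A meet only A, and let y_B meet only B. Lemma 2 gives

x + y + y_A ≥ λ  and  x + y + y_B ≥ λ.

Since y + y_A + y_B ≤ θ, we get x + y/2 ≥ λ − θ/2. Let y′ of the y subgraphs be used, so that y′ ≤ y and y′ ≤ 3θ/5. The number of unused subgraphs meeting both A and B is

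x + y − y′ ≥ x + y/2 − y′/2 ≥ λ − 4θ/5 ≥ λ/5,

where the last step uses (1). Hence every u,v-cut of G′ has at least λ/5 edges. ∎

### 3.2 Passing through nested cores

Let H be a spanning subgraph of G, and let X be a vertex set of G or of a contraction of G. For S ⊆ X, let e(S) be the number of edges of H between S and X−S. Let out(S) be the number of edges of H between S and the complement of X. We call X *p-linked in H* if

e(S) ≥ min{p, out(S), out(X−S)} for all S ⊆ X.

For a core C, this condition concerns only sets S that split no child.

**Lemma 5.** *Let 0 < p ≤ θ, and suppose that every core is p-linked in H. Let H_C be the graph with vertex set C and edge set E(H) ∩ E(C). Then λ_H(u,v) ≥ (p/θ)·λ_{H_C}(u,v) for every core C and all distinct u,v ∈ T_C.*

*Proof.* We first show by induction that every set Ĉ is p-linked in H.

Fix S ⊆ Ĉ. For a child R, let e_R be the number of edges of H inside R̂ that are cut by S. The ends in R̂ of the edges of δ_H(R̂) lie on the two sides of S. Let m_R be the number on the minority side. By induction, e_R ≥ min{p, m_R}.

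Move each R̂ entirely to its majority side. This gives a set S′ ⊆ C. Suppose that x ends of edges of H_C and y ends of edges of δ_H(Ĉ) change sides. Then x + y = Σ m_R and

e(S′) ≤ e(S) − Σ e_R + x.  (2)

If e(S) ≥ p, there is nothing to prove. Otherwise e_R ≥ m_R for every child, so (2) gives e(S) ≥ e(S′) + y. Since C is p-linked,

e(S) ≥ min{p, out(S′), out(C−S′)} + y ≥ min{p, out(S), out(Ĉ−S)}.

This completes the induction.

Now let S ⊆ Ĉ separate u and v. Since m_R ≤ θ and e_R ≥ min{p, m_R}, we have m_R ≤ (θ/p)e_R. So (2) gives e(S′) ≤ (θ/p)e(S). The set S′ still separates u and v, and the lemma follows. ∎

## 4 Proof of the main theorem

### 4.1 The splitting theorem for one group

The following theorem is the central case. Its proof is in Section 5.

**Theorem 8.** *There are absolute constants 0 < c_0 ≤ 1 and D_0 with the following property. If D ≥ D_0 and T is D-edge-connected in G, then G has edge-disjoint subgraphs G_1 and G_2 with λ_{G_1}(u,v) ≥ c_0·D and λ_{G_2}(u,v) ≥ c_0·λ_G(u,v) for all distinct u,v ∈ T.*

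### 4.2 Proof of Theorem 2

*Proof.* Form the cores as in Section 3, and put p = ⌊c_0θ/1000⌋. Choose D_1 so large that θ ≥ 1000·max{1, D_0} and p ≥ c_0θ/2000.

We colour some edges with the colours 1 and 2. The cores are treated in reverse order of their creation, and when C is treated only edges of E(C) are coloured. We maintain the following condition.

(∗) When C is treated, at most 3θ/5 edges of δ(C) are coloured.

If C is not a child of any core, no edge of δ(C) is ever coloured, so (∗) holds.

*Treating C.* Let U be the set of coloured edges of δ(C), except that U is empty if there is exactly one such edge. Apply Lemma 4 to obtain the paths and the graph G′.

Theorem 4 with η = 1/100 gives a subgraph G″ of G′. In it, every pair of T_C has connectivity at least λ_C(u,v)/1000, and every child has degree at most 2⌈θ/100⌉ + 3 ≤ θ/40. Apply Theorem 8 to G″ and T_C with parameter θ/1000, and give the two resulting subgraphs the colours 1 and 2. Within C, every pair u,v ∈ T_C now has

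connectivity at least c_0θ/1000 in colour 1, and at least c_0·λ_C(u,v)/1000 in colour 2.  (3)

Both numbers are at least p.

Next fix a colour i, and consider the paths from Lemma 4 whose first edge has colour i. Stop each at its first vertex in T_C, and direct it away from ρ. After deleting directed cycles from their union and decomposing again, we may assume that the union is acyclic. The first edges are unchanged.

Visit the children in a topological order of this union. If more than p of the current paths pass through a child, let p of them continue, end the others there, and call the child *full*. Finally, give colour i to all remaining edges of these paths.

*Condition (∗) for a child R.* Before they were shortened, at most θ/2 paths of both colours passed through R, because R has degree at most θ. So at most θ/2 coloured path edges enter R, and at most 2p leave it. In the exceptional case there are no paths and only one coloured edge in δ(C). Hence R has at most θ/2 + 2p + θ/40 ≤ 3θ/5 coloured edges.

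*The core C is p-linked in each colour i.* This is trivial if δ(C) has at most one coloured edge. Otherwise, let S ⊆ C be joined to C−S by fewer than p edges of colour i. By (3), T_C lies on one side, say outside S.

Suppose S contains a child that is full for colour i, and take the last one in the topological order. Its p continuing paths end in T_C or at later full children, and so they all leave S. This is impossible. Therefore every path of colour i ends outside S. The paths whose first edge enters S now show that e(S) ≥ out(S).

Let G_i consist of the edges of colour i. Lemma 5, together with (1) and (3), proves the theorem with c = (c_0/2000)². ∎

### 4.3 Proof of Theorem 1

*Proof.* Put a = max{32/c, D_1}. Let n_1 ≤ … ≤ n_t be positive integers, and let R_1, …, R_t be sets of pairs such that every pair in R_j has connectivity at least a^j·n_j. We claim that G has pairwise edge-disjoint forests of which, for each j, n_j connect all pairs in R_j.

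Start with G¹ = G. In round j, apply Theorem 2 to G^j with D = a·n_j, and let G^{j+1} be the second subgraph. By induction, for i ≥ j every pair in R_i has connectivity at least c^{j−1}·a^i·n_i ≥ a·n_j in G^j.

Thus the pairs in R_j have connectivity at least 32n_j in the first subgraph of round j. By transitivity, the components of the graph formed by these pairs are 32n_j-edge-connected there. Theorem 3 gives the n_j forests, and the claim follows.

For (b), let r_1 < r_2 < … be the positive requirements. Let R_j contain the pairs with requirement r_j, and put n_j = k·r_j. Give r_j of the forests from round j to each of the k networks.

For (a), let R_j contain the pairs with 2^{(j−1)²} ≤ r_uv < 2^{j²}, and put n_j = k·2^{j²}. For such a pair, j ≤ 1 + √(log r_uv) and

a^j·n_j ≤ (4a)^j·k·r_uv.

So the claim applies with Q = 4a. Give 2^{j²} of the forests from round j to each network. ∎

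## 5 Proof of the splitting theorem for one group

Section 5.1 decomposes G into pieces and identifies edges that can safely be deleted. Section 5.2 uses such deletions to bring every Steiner vertex close to a terminal. Section 5.3 proves the selection lemma, and Section 5.4 completes the proof of Theorem 8.

### 5.1 Pieces and spare edges

Let T be D-edge-connected in G, with D ≥ 2. Replace G by the reduction of Lemma 1. Let ℒ consist of the laminar family from that lemma, the set V = V(G), and the singletons of terminals. Every member of ℒ contains a terminal.

Let P ∈ ℒ with |P| > 1. Its *children* are the maximal members of ℒ properly contained in it. The *piece* G_P is obtained by contracting each child to a vertex and, if P ≠ V, contracting V−P to a vertex called the *top*. The remaining vertices are Steiner vertices, and we say that they *belong* to P. By Lemma 1(ii), no two of them are adjacent.

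A *link* of G_P is either an edge between two contracted vertices, or a Steiner vertex belonging to P together with its three edges. The ends of a link are the contracted vertices it touches. For a set S of children, let w(S) be the number of links with an end in S and an end outside S. Placing each Steiner vertex with the majority of its edges gives a cut of G of size w(S). Hence

w(S) ≥ λ_G(u,v) if the terminal u lies in a member of S and the terminal v does not.  (4)

If P ≠ V, then P is tight. So G_P has edge-disjoint paths from the top to a single child, one starting with each edge of δ(P). Fix such a system. Call its paths the *routes* of P, and call that child *heavy*. For P = V there are no routes, and we declare any one child heavy.

A Steiner vertex x belonging to P is *hanging* if it has an edge to the top. This edge starts a route, and two routes cannot both pass through a vertex of degree three. So the edges of x are:

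- its unique *top edge*;
- its *main edge*, along which the route continues;
- its *spare edge*, which lies on no route of P.

The main and spare edges go to children. Note also that if an edge goes from a Steiner vertex belonging to P to a Steiner vertex y inside a child, then y is hanging in its own piece and this edge is its top edge.

**Lemma 6.** *Let Z be a set of main and spare edges, and call a hanging vertex* dead *if its spare edge is in Z. Suppose that*

*(i) whenever the main edge of a vertex is in Z, so are its top and spare edges, and*

*(ii) for every piece and every set S of its children, at most w(S)/4 dead vertices of the piece have their spare edge going to S.*

*Then λ_{G−Z}(u,v) ≥ λ_G(u,v)/4 for all distinct u,v ∈ T.*

*Proof.* In a piece, an edge between two children is not a main or spare edge of any vertex. Neither is an edge at a non-hanging Steiner vertex of the piece. So, by (i), a route whose first edge is not in Z avoids Z entirely.

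Define the *hub* h(P) by h({t}) = t for terminals, and h(P) = h(A) when A is the heavy child of P. We claim that the edges of δ(P) − Z extend to edge-disjoint paths in G − Z that run inside P to h(P).

This is trivial for singletons. For larger P, follow the routes that start with these edges. By induction, each edge by which a route enters or leaves a child is joined to the hub of that child, and all these paths are edge-disjoint. Inserting them proves the claim.

In the same way, edge-disjoint paths between children A and B in G_P − Z that avoid the top give edge-disjoint paths between h(A) and h(B) in G − Z.

Let S be a set of children that does not contain the heavy child. The links counted by w(S) are of four kinds:

- n_1 edges from the top to S;
- n_2 hanging vertices whose main edge goes to S;
- n_3 hanging vertices whose spare edge goes to S and whose main edge does not;
- n_4 links that do not touch the top.

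The links of the first two kinds start n_1 + n_2 routes that enter S. Each of these routes must leave S through a link of the fourth kind, and a link carries at most one route. So n_1 + n_2 ≤ n_4, and therefore n_3 + n_4 ≥ w(S)/2.

After the top and Z are deleted, S is still joined to the other children through all links of the fourth kind, and through those of the third kind that are not dead. By (ii), these number at least w(S)/4.

Now let u,v ∈ T, put λ = λ_G(u,v), and let P* be the smallest member of ℒ containing both. Suppose that u ∈ A ⊂ P ⊊ P*, where A is a child of P. If A is heavy, then h(A) = h(P). If not, every set S that contains A and omits the heavy child has w(S) ≥ λ by (4), because v ∉ P. By Menger's theorem and the preceding paragraphs, λ_{G−Z}(h(A),h(P)) ≥ λ/4.

The same holds with v in place of u. It also holds for the hubs of the two children of P* that contain u and v, since every set S separating these children has w(S) ≥ λ. Transitivity gives λ_{G−Z}(u,v) ≥ λ/4. ∎

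### 5.2 Bringing the Steiner vertices close to terminals

**Lemma 7.** *Let T be D-edge-connected in G, where D is larger than an absolute constant. Then G has a reduction G′ such that*

*(i) every Steiner vertex of G′ has degree at most three and distance at most 193 from T, and*

*(ii) λ_{G′}(u,v) ≥ λ_G(u,v)/4 for all distinct u,v ∈ T.*

*Proof.* We use the setting of Section 5.1. Put s = 96, and assume D ≥ 384κs².

*Spines.* The main edges arrange the hanging vertices into disjoint paths x_1, …, x_m, which we call *spines*. The main edge of x_i is the top edge of x_{i+1}, the main edge of x_m ends at a terminal, and the top edge of x_1 is not a main edge. A spare edge leads to a terminal or to the first vertex of a spine.

Starting at x_1, cut each spine into *blocks* of s consecutive vertices, possibly followed by one shorter block. We will *choose* one vertex from each block of size s.

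*Access paths.* The *access path* of a chosen vertex starts with its spare edge. Whenever the path arrives at the first vertex of a spine, it continues as follows. If the first block of the spine has a chosen vertex, the path follows the spine to that vertex and leaves by its spare edge. Otherwise it follows the spine to the terminal at its end. Each step enters a smaller member of ℒ, so the path ends at a terminal.

Call a vertex *interior* if it is an internal vertex of some access path. The interior vertices of a spine form an initial segment of its first block, and they exist only if the spine is entered by the spare edge of a chosen vertex. Exactly two edges at an interior vertex lie on access paths, and one of them is its top edge.

Let Z consist of the spare edges of the chosen vertices and the main and spare edges of the interior vertices. Every edge of an access path is in Z, so condition (i) of Lemma 6 holds.

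For a hanging vertex y, let K(y) consist of y and the first block of the spine, if any, to which its spare edge leads. Then |K(y)| ≤ s+1, and each hanging vertex lies in at most two of these sets. Every dead vertex lies in K(y) for some chosen y.

*Bundles.* We now prepare for condition (ii) of Lemma 6. The piece of V has no hanging vertices. In any other piece, replace each Steiner vertex by a triangle on the ends of its edges, discarding loops. In the resulting graph, a non-empty set S of children has between w(S) and 2w(S) boundary edges. By (4), this graph is D-edge-connected. Theorem 5 gives a spanning tree with at most 2κ·w(S)/D edges leaving each such S.

Order the children by a depth-first traversal of this tree from the top. The closed traversal uses every tree edge twice, so S forms at most 2κ·w(S)/D intervals in this order.

List the hanging vertices of the piece according to the child to which their spare edge goes. Cut the list into *bundles* of s³ vertices, the last possibly smaller. At most w(S) hanging vertices have their spare edge going to S, since each of them also touches the top. An interval of m vertices meets at most m/s³ + 2 bundles. So these vertices meet at most

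w(S)/s³ + 4κ·w(S)/D  (5)

bundles.

*Making the choices.* Choose the vertex of each block of size s uniformly and independently. The *load* of a bundle B is the sum of |K(y) ∩ B| over all chosen y. It is a sum of independent variables in [0, s+1], and its mean is at most 2s³/s = 2s². By the Chernoff bound, it exceeds 12s² with probability at most 2^{−12s²/(s+1)} ≤ 2^{−6s}.

The load of a bundle depends on at most 2s³ blocks, and a block affects at most s(s+1) bundles. Since e·2^{−6s}(4s⁵+1) < 1, the Lovász Local Lemma gives a choice for which all loads, in all pieces, are at most 12s².

Each bundle then has at most 12s² dead vertices. By (5), the number of dead vertices whose spare edge goes to S is at most

(12/s + 48κs²/D)·w(S) ≤ w(S)/4.

So Lemma 6 applies.

*The reduction.* Let G″ consist of G − Z and all access paths. It retains a quarter of every connectivity between terminals, and its interior vertices have degree two.

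Start at a hanging vertex that is not interior, and walk down its spine. None of the vertices visited is interior, so their main edges are in G″. After visiting at most 2s hanging vertices, we reach a terminal or a chosen vertex. In the second case, its access path leads to a terminal through vertices of degree two.

A non-hanging Steiner vertex keeps all its edges, and its neighbours are terminals or non-interior hanging vertices. So every Steiner vertex of degree three in G″ has a path to T containing at most 2s+1 = 193 Steiner vertices of degree three. Suppressing the Steiner vertices of degree two gives G′. ∎

### 5.3 Selecting edges with a thin neighbourhood

This subsection adapts the extraction and sparsification arguments of [16]. The difference is that we must control all edges near a selected edge.

For a connected loopless graph H on n ≥ 2 vertices, let 𝒦(H) be the set of symmetric matrices X with

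X ⪰ L_H + I/n  and  1_Sᵀ X 1_S ≤ 3d_H(S) for all ∅ ≠ S ≠ V(H).

This set contains L_H + I/n and is closed and convex. It is bounded because the singleton cuts bound the diagonal entries.

The next lemma is essentially the simultaneous response lemma of [16]. We include its proof because we need it for an arbitrary chain of partitions.

**Lemma 8.** *Let H be q-edge-connected, with q as in Theorem 6. Consider a chain of partitions of V(H), ordered by refinement, whose parts all induce q-edge-connected subgraphs. There is Y ∈ 𝒦(H) such that, for every 𝒫 in the chain, at most 16q^{−1/4}|E_H(𝒫)| edges of E_H(𝒫) have R_Y > q^{−1/2}.*

*Proof.* For each integer a ≥ 0, keep the finest partition of the chain with 2^a ≤ |E_H(𝒫)| < 2^{a+1}, if there is one. List the kept partitions from fine to coarse as 𝒫_1, 𝒫_2, …, and end the list with {V(H)}. Put M_j = |E_H(𝒫_j)|.

Their parts and the singletons form a hierarchy. Let Y be L_H + I/n plus the matrix given by Theorem 6. Then Y ∈ 𝒦(H), and adding L_H + I/n increases no resistance. Call an edge *bad* if R_Y > q^{−1/2}.

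An edge that crosses 𝒫_j but not 𝒫_{j+1} lies in O(A) for a part A of 𝒫_j. The boundary sizes of these parts sum to 2M_j. The parts with |O(A)| < d_H(A)/q account for at most 2M_j/q such edges. For each other part, at most a q^{−1/4} fraction of O(A) is bad, by Markov's inequality. So at most 4q^{−1/4}M_j bad edges cross 𝒫_j but not 𝒫_{j+1}.

Now let 𝒫 be in the chain, with 2^a ≤ |E_H(𝒫)| < 2^{a+1}, and let 𝒫_i be the partition kept for this a. Then E_H(𝒫) ⊆ E_H(𝒫_i), and Σ_{j≥i} M_j < 2^{a+2} ≤ 4|E_H(𝒫)|. Summing over j ≥ i proves the lemma. ∎

**Lemma 9.** *For every positive integer Δ there are c_1 > 0 and D_2 with the following property. Let J be a D-edge-connected graph on at least two vertices, with D ≥ D_2 and with loops allowed. Suppose each edge e is given a connected set N(e) of at most Δ edges, with e ∈ N(e), and each edge lies in at most Δ of these sets. Then there is F ⊆ E(J) such that (V(J), F) is c_1·D-edge-connected, and the union of the sets N(e), e ∈ F, contains at most half of the edges of each cut of J.*

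*Proof.* We may delete all loops. Let K_e be the set of ends of edges of N(e), so that |K_e| ≤ Δ+1. Let H be the edge-disjoint union of complete graphs on the sets K_e. We identify e with an edge of its own complete graph, so that J ⊆ H.

If K_e meets two parts of a partition 𝒫, then some edge of N(e) crosses 𝒫. Each complete graph has at most Δ² edges, and so

|E_H(𝒫)| ≤ Δ³|E_J(𝒫)| for every partition 𝒫.  (6)

Put q = ⌊D/4⌋ and 𝒦 = 𝒦(H). Throughout, D is large in terms of Δ.

*Step 1: a packing whose neighbourhoods have small resistance.* For X ∈ 𝒦, let R*_X(e) be the largest resistance between two vertices of K_e, and put

γ_e(X) = min{1, 4q^{−1/2}/R*_X(e)}.

This is a continuous concave function of X.

For 1/4 ≤ τ ≤ 1/2, let J_τ(X) be the spanning subgraph of J formed by the edges with γ_e(X) ≥ τ. Let 𝒫_τ(X) be its partition into maximal q-packed sets, and let B_τ(X) = E_J(𝒫_τ(X)). Define

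Φ(X,Y) = 4 ∫_{1/4}^{1/2} (average of γ_e(Y) over e ∈ B_τ(X)) dτ,

where an empty average is 1.

The function Φ is concave in Y. It is also jointly continuous. Indeed, if τ differs from all the numbers γ_e(X), then J_τ is constant near X, so dominated convergence applies.

For each X there is a Y with Φ(X,Y) ≥ 7/8. To see this, apply Lemma 8 to the chain of partitions 𝒫_τ(X). Let e ∈ B_τ(X), and suppose that every edge of its complete graph that crosses 𝒫_τ(X) has R_Y ≤ q^{−1/2}. Since K_e meets at least two parts, any two of its vertices are joined by a path of at most two such edges. Hence R*_Y(e) ≤ 4q^{−1/2} and γ_e(Y) = 1. By Lemma 8 and (6), the other edges form at most a 16Δ³q^{−1/4} ≤ 1/8 fraction of B_τ(X).

Send X to the set of maximizers of Φ(X,·) on 𝒦. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem, some X ∈ 𝒦 satisfies Φ(X,X) ≥ 7/8. Fix this X, and fix τ such that the average of γ_e(X) over B_τ(X) is at least 7/8. Write 𝒫 = 𝒫_τ(X).

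At least three quarters of B_τ(X) has γ_e(X) ≥ 1/2, and so lies in J_τ(X). As J is 2q-packed, |B_τ(X)| ≥ 2q(|𝒫|−1). So at least q(|𝒫|−1) edges of J_τ(X) cross 𝒫, and Lemma 3(ii) forces |𝒫| = 1.

Thus J_τ(X) contains a union B of q edge-disjoint spanning trees. Since τ ≥ 1/4,

R_X(f) ≤ 16q^{−1/2} for all e ∈ B and f ∈ N(e).

*Step 2: the selection.* Let z_e, e ∈ B, be the vectors of Lemma 3(iii). List N(e) as f_1(e), f_2(e), …, and form the stacked vector

w_e = (z_e, X^{−1/2}b_{f_1(e)}, …, X^{−1/2}b_{f_Δ(e)}),

using zero blocks if |N(e)| < Δ. Then ‖w_e‖² ≤ 2/q + 16Δq^{−1/2}.

Let M = Σ w_e w_eᵀ. Its first diagonal block is I. Each other diagonal block is at most ΔI, because each edge lies in at most Δ of the sets N(e) and L_J ⪯ X. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so ‖M‖ ≤ 1 + Δ².

Put η = 1/(12Δ⁵). For large D, Theorem 7 gives F ⊆ B with ‖Σ_{e∈F} w_e w_eᵀ − ηM‖ ≤ η/2.

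The first diagonal block gives Σ_{e∈F} z_e z_eᵀ ⪰ (η/2)I. So F is ⌊ηq/4⌋-packed, and we may take c_1 = η/40.

Each other diagonal block gives Σ_{e∈F} b_{f_j(e)} b_{f_j(e)}ᵀ ⪯ 2ηΔX. Evaluate these inequalities at 1_A, where ∅ ≠ A ≠ V(J), and sum over j. By (6),

Σ_{e∈F} |N(e) ∩ δ_J(A)| ≤ 2ηΔ²·3d_H(A) ≤ 6ηΔ⁵·d_J(A) = d_J(A)/2. ∎

### 5.4 Proof of Theorem 8

*Proof.* Let G′ be the reduction from Lemma 7, and put ℓ = 193. For each vertex x of G′, fix a shortest path P_x from x to T, and let φ(x) be its terminal end. In particular, φ(t) = t for t ∈ T.

Form a graph J on T with one edge φ(x)φ(y) for each edge e = xy of G′, and call this edge e as well. Its ends are joined in G′ by the connected subgraph W_e = P_x ∪ {e} ∪ P_y. If A ⊆ T separates u and v, then

d_J(A) = d_{G′}(φ⁻¹(A)) ≥ λ_G(u,v)/4.  (7)

In particular, J is D/4-edge-connected.

Call two edges of G′ *neighbours* if they share a Steiner vertex. An edge has at most four neighbours. Let N(e) be the set of edges within 2ℓ steps of e in this relation, and put Δ = 5^{2ℓ}. Then |N(e)| ≤ Δ, and by symmetry each edge lies in at most Δ of these sets. Each N(e) is connected in J, since neighbouring edges share an end in J.

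Every edge of W_e is within ℓ steps of e. Hence each edge of G′ lies in at most Δ of the subgraphs W_e. Moreover, W_e and W_f are edge-disjoint unless f ∈ N(e).

Let F be given by Lemma 9. Let G_1 be the union of the subgraphs W_e with e ∈ F, and let G_2 consist of the other edges of G′.

Let S ⊆ V(G′) separate the terminals u and v, and put A = S ∩ T. For every e ∈ δ_J(A), the subgraph W_e contains an edge leaving S. At least c_1·D/4 edges of δ_J(A) are in F, so

d_{G_1}(S) ≥ c_1·D/(4Δ).

At least half of the edges f ∈ δ_J(A) lie in no N(e) with e ∈ F, and for these W_f ⊆ G_2. By (7),

d_{G_2}(S) ≥ λ_G(u,v)/(8Δ).

Since Δ is an absolute constant, lifting G_1 and G_2 to G proves Theorem 8. ∎

## 6 Concluding Remarks

The factor Q^{√(log r)} in Theorem 1 balances two losses. Each application of Theorem 2 costs the remaining pairs a constant factor, while using fewer applications forces us to round the requirements more coarsely.

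A natural next step is to decide whether G_2 in Theorem 2 can retain a 1−ε fraction of each connectivity while G_1 still has connectivity ε^{O(1)}·D. Our proof does not give this. For example, Lemma 6 ignores all paths that leave a tight set and return to it.

Our construction also uses disjoint forests for different ranges of requirements. We expect that a proof of Lau's conjecture in full will have to let the paths built for large requirements serve the small ones too. Finally, it would be interesting to make Lemma 9, and with it the whole construction, algorithmic.

## References

1. N. Anari, S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. Proceedings of the 56th IEEE Symposium on Foundations of Computer Science (FOCS), pp. 20–39, 2015.
2. A. Borchers, D.-Z. Du. The k-Steiner ratio in graphs. SIAM Journal on Computing, 26, pp. 857–869, 1997.
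3. C. Chekuri, N. Korula. A graph reduction step preserving element-connectivity and packing Steiner trees and forests. SIAM Journal on Discrete Mathematics, 28, pp. 577–597, 2014. Preliminary version: arXiv:0902.2795.
4. C. Chekuri, F.B. Shepherd. Approximate integer decompositions for undirected network design problems. SIAM Journal on Discrete Mathematics, 23, pp. 163–177, 2009.
5. M. DeVos, J. McDonald, I. Pivotto. Packing Steiner trees. J. Combin. Theory, Series B, 119, pp. 178–213, 2016.
6. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica, 21, pp. 39–60, 2001.
7. N. Klein, N. Olver, Z.S. Yeoh. Removing spanning trees better than Nash-Williams. arXiv:2612.02321, 2026.
8. M. Kriesell. Edge-disjoint trees containing some given vertices in a graph. J. Combin. Theory, Series B, 88, 2003.
9. R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. Advances in Mathematics, 375, 107366, 2020.
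10. L.C. Lau. An approximate max-Steiner-tree-packing min-Steiner-cut theorem. Combinatorica, 27, pp. 71–90, 2007.
11. L.C. Lau. Packing Steiner forests. Proceedings of the 11th Conference on Integer Programming and Combinatorial Optimization (IPCO), pp. 362–376, 2005.
12. L.C. Lau, J. Naor, M.R. Salavatipour, M. Singh. Survivable network design with degree or order constraints. SIAM Journal on Computing, 39, pp. 1062–1087, 2009.
13. W. Mader. A reduction method for edge-connectivity in graphs. Ann. Discrete Math., 3, pp. 145–164, 1978.
14. A.W. Marcus, D.A. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. Annals of Mathematics, 182, pp. 327–350, 2015.
15. C.St.J.A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. J. London Math. Soc., 36, pp. 445–450, 1961.
16. OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, September 23, 2026.
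17. W.T. Tutte. On the problem of decomposing a graph into n connected factors. J. London Math. Soc., 36, pp. 221–230, 1961.
18. D.B. West, H. Wu. Packing of Steiner trees and S-connectors in graphs. J. Combin. Theory, Series B, 102, pp. 186–205, 2012.
19. J.A. Zeng. On the extension theorem for packing Steiner forests. arXiv:2603.16956, 2026.
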